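# Asking for Help Under Deterministic Dynamics: A Sharp Stability Threshold and Half the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plaut et al. (2026) showed that an agent with a mentor can achieve sublinear regret and sublinear queries in irreversible environments. Their local generalization assumption measures error in total variation, so under deterministic dynamics it forbids even a slight displacement of the next state. We determine what survives when slight displacements are allowed. The answer depends on the Lipschitz constant $\Lambda$ of the mentor's closed loop. For every $\Lambda>1$, either regret or queries must be linear in the horizon $T$. For $\Lambda=1$, errors can still be permanent, but the minimax regret with $Q$ queries in $\mathbb R^n$ is $\tilde\Theta(TQ^{-1/\kappa})$, where $\kappa=\lfloor n/2\rfloor+1$. Thus polylogarithmically many queries suffice for sublinear regret, and only about half of the dimensions count. The exponent comes from a geometric theorem: the first $T$ points of any orbit of a nonexpansive map of the unit ball can be covered by $\tilde O(\varepsilon^{-\kappa})$ balls of radius $\varepsilon$.

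## 1 Introduction

An agent that cannot undo its errors needs some way to learn other than trial and error. Plaut et al. (2026) give it a mentor, together with an assumption called *local generalization*: an action that the mentor takes in a nearby state has nearly the right effect in the current state. For bounded state spaces in $\mathbb R^n$, they obtain regret and queries of order $\tilde O(T^{(2n+1)/(2n+2)})$. Their conclusion asks for a less strict form of local generalization and identifies the dependence on $n$ as a limitation.

There is a specific reason to want a weaker assumption. They measure "nearly the right effect" in total variation, and two distinct point masses are at total variation distance 1. If the dynamics are deterministic, a borrowed action must therefore lead to *exactly* the same next state as the correct action. A vehicle that brakes a moment late and stops a millimeter farther along violates this requirement.

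The natural repair is to measure the distance between the two next states. This changes the problem. An error no longer carries a small chance of separating the agent from the mentor. It separates them for certain, by a small amount, and everything depends on what happens to that separation afterward.

### 1.1 Our Model

We keep the protocol and regret of Plaut et al. (2026). The agent has one trajectory of length $T$, is never reset, and may ask the mentor which action to take. The mentor's policy belongs to a known class of finite Littlestone dimension.

The dynamics are deterministic and unknown. Borrowing the mentor's action from distance $\delta$ displaces the next state by at most $L\delta$. The mentor's reward is Lipschitz in the state. Finally, one step under the mentor's control multiplies the distance between two states by at most $\Lambda$.

The case $\Lambda=1$ is called *nonexpansive*. It includes rotations, projections onto convex sets, small gradient steps on smooth convex functions, and their compositions. Such a mentor does not amplify an error, but it may never repair one.

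### 1.2 Our Contribution

**Theorem 5 (Informal).** *Let $\kappa=\lfloor n/2\rfloor+1$. The best possible guarantees are as follows.*

| Mentor's closed loop | Minimax regret with $Q$ queries | Queries for $o(T)$ regret |
|---|---|---|
| $\Lambda>1$ | $\Theta(T)$ unless $Q=\Omega(T)$ | linear |
| $\Lambda=1$ | $\tilde\Theta(TQ^{-1/\kappa})$ | at most polylogarithmic |
| $\Lambda<1$ | at most 1 for polylogarithmic $Q$ | at most polylogarithmic |

At $\Lambda=1$, the best simultaneous bound on regret and queries is $\tilde\Theta(T^{\kappa/(\kappa+1)})$. The exponent is $1/2$ on the line and $2/3$ in both two and three dimensions. Our assumptions and those of Plaut et al. (2026) are incomparable, since we weaken local generalization and add stability. The first row shows that the weakening alone destroys their guarantee.

The proof has three parts.

*Lower bounds.* Three explicit families of instances give the first row and the lower bound in the second (Section 4).

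*Tracking the mentor.* We give an algorithm that stays within $\varepsilon$ of a nonexpansive mentor at every step. Up to logarithms, its number of queries is the number of $\varepsilon$-balls needed to cover the mentor's trajectory (Section 5). It uses the observed transitions to decide which hypotheses about the mentor need checking.

*Covering the trajectory.* We show that a nonexpansive trajectory can fill at most $\kappa$ dimensions (Section 6).

**So local generalization can be weakened to allow small displacements exactly when the mentor is guaranteed not to expand distances. At that threshold, the optimal rate is governed by $\lfloor n/2\rfloor+1$ dimensions instead of $n$.**

## 2 Prior Work

### 2.1 External Help

The closest works are Plaut et al. (2025, 2026). We reuse their rule of asking for help unless the proposed action has been demonstrated nearby. Their analysis adds up the costs of individual mistakes, and making this sum small takes polynomially many queries. The impossibility results of Plaut et al. (2025) drop either learnability of the policy class or local generalization. Ours use classes of Littlestone dimension 1 and keep local generalization in its displacement form.

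Kosoy (2019) and Maillard et al. (2019) study help in finite state spaces. More recently, Ebtekar and Cohen (2026) study a Bayesian agent that yields control to a mentor, and Goel et al. (2026) study imitators that may stop under a shift in dynamics. Réveillard et al. (2026) obtain polylogarithmic expert calls for i.i.d. inputs and polytopal decision regions.

### 2.2 Stability in Imitation Learning

It is well known that the Lipschitz constant of the dynamics governs how errors compound (Asadi et al., 2018; Maran et al., 2023). Pfrommer et al. (2022) prove imitation guarantees for incrementally stable experts. Simchowitz et al. (2025) prove exponential compounding with continuous actions. Our result for $\Lambda>1$ uses this familiar mechanism. Our main concern is the boundary case, where errors need neither grow nor decay and the agent pays for each label.

### 2.3 Orbits of Nonexpansive Maps

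A nonexpansive system acts isometrically on the limit set of a precompact orbit (Edelstein, 1964; Dafermos and Slemrod, 1973). A rotation of $\mathbb R^n$ has $\lfloor n/2\rfloor$ angles, which explains part of our exponent. However, the limit set says nothing about the transient, and the agent must learn during the transient. For gradient flows of convex functions, bounded trajectories have finite length (Manselli and Pucci, 1991; Daniilidis et al., 2015). We know of no earlier covering bound for general nonexpansive orbits that improves on the exponent $n$.

### 2.4 Other Related Work

We borrow several tools. Our experts come from Ben-David et al. (2009). Asking when the dissenting minority is large comes from Sayedi et al. (2010), and raising the weights of unchecked hypotheses resembles online set cover (Alon et al., 2009). Our novelty scores are online $\ell_1$ sensitivities, as used in row sampling (Cohen et al., 2016; Braverman et al., 2020). Lemma 10 is an $L^1$ form of a Procrustes inequality of Tu et al. (2016).

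## 3 Preliminaries

### 3.1 States, Actions, and Queries

Let $\mathcal S$ be the closed Euclidean unit ball in $\mathbb R^n$, and let $\mathcal A=\{0,1\}$. The agent knows the horizon $T\ge2$ and a class $\Pi$ of policies $\mathcal S\to\mathcal A$ with Littlestone dimension at most $d$.

An *instance* consists of dynamics $f:\mathcal S\times\mathcal A\to\mathcal S$, a reward $r:\mathcal S\times\mathcal A\to[0,1]$, a mentor $\pi^m\in\Pi$, and a start state $s_1$. At time $t$ the agent sees $s_t$, may query $\pi^m(s_t)$, and then chooses $a_t$. The next state is $s_{t+1}=f(s_t,a_t)$.

The mentor's *closed loop* is $F(s)=f(s,\pi^m(s))$. Its trajectory is $s_t^m=F^{t-1}(s_1)$, defined for all $t\ge1$. Write $r^m(s)=r(s,\pi^m(s))$.

### 3.2 Assumptions

An instance is *$(L,\Lambda)$-admissible* if the following hold for all $s,s'\in\mathcal S$.

1. **Local generalization.** Both $\|F(s)-f(s,\pi^m(s'))\|$ and $|r^m(s)-r(s,\pi^m(s'))|$ are at most $L\|s-s'\|$.
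2. **Stability.** $\|F(s)-F(s')\|\le\Lambda\|s-s'\|$.
3. **Lipschitz reward.** $|r^m(s)-r^m(s')|\le\|s-s'\|$.

The first condition is the assumption of Plaut et al. (2026) with Wasserstein distance in place of total variation.

### 3.3 Objectives

The regret of a possibly randomized algorithm is
$$\mathrm{Reg}=\mathbb E\Big[\sum_{t=1}^T r^m(s_t^m)-\sum_{t=1}^T r(s_t,a_t)\Big].$$
For a given $\Pi$, consider algorithms that make at most $Q$ expected queries on every admissible instance, and take the infimum of their worst-case regrets. Let $R^*_\Lambda(T,Q)$ be the supremum of this value over classes of Littlestone dimension at most $d$.

Throughout, $k=\lfloor n/2\rfloor$ and $\kappa=k+1$. We write $\mathcal N_T(\varepsilon)$ for the least number of closed $\varepsilon$-balls covering $s_1^m,\dots,s_T^m$.

## 4 First Part: Lower Bounds

Every construction in this section uses a class of Littlestone dimension 1 and an optimal mentor. The bounds hold even if the agent knows $F$ and $r$.

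**Theorem 1 (Any expansion is too much).** *Fix $L>0$.*

*(a) For all $n\ge1$ and $\Lambda>1$ there is $c>0$ such that $R_\Lambda^*(T,cT)\ge T/16$ for all large $T$.*

*(b) If $n\ge2$, $\Lambda\ge1$, and $\Lambda^{\lfloor T/4\rfloor}\ge2T/L$, then $R^*_\Lambda(T,\lfloor T/2\rfloor/4)\ge T/32$.*

*In both cases the hard instances have dynamics that are $(\Lambda+L)$-Lipschitz in the state.*

For large $T$, part (b) already applies at $\Lambda=1+5(\log T)/T$. Its mentor walks along a ridge, and one small misstep grows into a fall.

**Theorem 2 (Lower bound at the threshold).** *There is $c_n>0$ such that for $1\le Q\le T/2^{\kappa+5}$,*
$$R_1^*(T,Q)\ge c_n\min\{1,L\}\,T\,Q^{-1/\kappa}.$$

Here the mentor rotates in $k$ planes while slowly spiraling inward, so its trajectory fills a cone of dimension $k+1$. With $Q$ queries, the agent must leave some region of width about $Q^{-1/\kappa}$ unchecked. A mistake there causes a permanent loss of the same order per step. Both theorems are proved in Appendix A.

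## 5 Second Part: Tracking a Nonexpansive Mentor

### 5.1 The Algorithm

The agent sees the effect of an action only after its chance to ask about that action has passed. A surprising transition may reveal a mistake, or it may be a feature of the unknown map $F$. Our algorithm does not try to decide which. It gives more weight to the hypotheses under which the action was a mistake, and it checks them if they continue to dissent.

We use the following result of Ben-David et al. (2009). There are at most $(T+1)^d$ deterministic online predictors, called *experts*, which see only the states. For every $\pi\in\Pi$ and every sequence of $T$ states, some expert predicts $\pi(s_t)$ at every step.

Partition $\mathbb R^n$ into cubes of diameter $\delta$, called *cells*. Write $t'\prec t$ if $t'<t$ and $s_{t'}$ lies in the same cell as $s_t$. Encode the transition at time $t$ as
$$X_t=\big(1,\ s_t,\ s_{t+1},\ \|s_t\|^2-\|s_{t+1}\|^2\big)\in\mathbb R^{2n+2}.$$
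Let $J=(d+1)\log_2(T+1)$, and define the *novelty* $\nu_t$ by
$$w_t=\sup_{\theta\ne0}\frac{|\langle\theta,X_t\rangle|}{T^{-5}\|\theta\|+\sum_{t'\prec t}|\langle\theta,X_{t'}\rangle|},\qquad \nu_t=\min\{1,\,1000Jw_t\}.\tag{1}$$

**Algorithm 1** (inputs $T$ and $\delta$). Give each expert weight 1 and set $S=0$. At each time $t$:

1. Let $\tilde a_t$ be the weighted majority prediction, and let $\phi_t\le1/2$ be the fraction of weight that dissents.
2. Query if $\phi_t>1/(2+S)$, or if the mentor has not yet demonstrated $\tilde a_t$ in the current cell. In that case, play $\pi^m(s_t)$ and set the weight of every incorrect expert to zero.
3. Otherwise, play $\tilde a_t$.
4. Observe $s_{t+1}$ and add $\nu_t$ to $S$. If there was no query, multiply the weight of every dissenting expert by $2^{\nu_t}$.

**Theorem 3 (Tracking).** *Let $\Gamma=C_0(1+L)(d+1)\log^3(2T)$ for a sufficiently large absolute constant $C_0$. Let $\delta\ge T^{-2}$ and $\varepsilon=\Gamma\delta$. On every $(L,1)$-admissible instance, Algorithm 1 satisfies*
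$$\max_{t\le T}\|s_t-s_t^m\|\le\varepsilon\qquad\text{and}\qquad\mathrm{Reg}\le2\varepsilon T,$$
*and it makes at most $C_n\Gamma^{n+2}\mathcal N_T(\varepsilon)$ queries, where $C_n$ depends only on $n$.*

### 5.2 Key Proof Idea

We never bound the total size of the mistakes. Instead, we compare the agent with every time shift of the mentor, through the distances $\|s_t-s^m_{t+p}\|$ for $p\ge0$.

A correct step cannot increase any of these distances. Moreover, the change in each squared distance is a linear function of $X_t$. By (1), a mistake of low novelty can therefore undo only a small fraction of the change caused by earlier steps in the same cell. The weighting scheme keeps the total novelty of all mistakes below $J$. It follows that some shift of the mentor stays close to the agent for a long stretch. Nonexpansiveness then transfers this closeness to the unshifted mentor. Appendix B gives the proof.

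## 6 Third Part: Covering a Nonexpansive Trajectory

### 6.1 The Covering Bound

**Theorem 4 (Covering nonexpansive orbits).** *Let $y_0,y_1,\dots$ lie in the unit ball of $\mathbb R^n$ and satisfy $\|y_{s+1}-y_{t+1}\|\le\|y_s-y_t\|$ for all $s,t$. For $0<\varepsilon\le1$, the first $T$ points can be covered by*
$$C_n\Big(\frac{\log(2/\varepsilon)}{\varepsilon}\Big)^{\lfloor n/2\rfloor+1}\log(2T)$$
*balls of radius $\varepsilon$.*

The spiral from Theorem 2 shows that the exponent is optimal for every $n$.

The idea is that distances in a bounded orbit cannot keep shrinking quickly, so a typical step is nearly an isometry. We split the space into planes and lines on which the motion is nearly a rotation or a reflection. Each plane contributes one dimension, and all slow drift together contributes one more. The difficulty is that the approximation deteriorates in directions where the orbit is thin. Appendix C handles this by splitting off the thinnest directions first.

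### 6.2 Combining the Three Parts

**Theorem 5 (Final bounds).** *Fix $n,d\ge1$ and $L,\Lambda>0$. There are $c,C>0$ such that the following hold for all large $T$ and all $1\le Q\le cT$.*

1. *If $\Lambda>1$, then $R^*_\Lambda(T,Q)\ge cT$.*
2. *If $\Lambda=1$, then $cTQ^{-1/\kappa}\le R^*_\Lambda(T,Q)\le TQ^{-1/\kappa}\log^CT$.*
3. *If $\Lambda<1$ and $Q\ge\log^CT$, then $R^*_\Lambda(T,Q)\le1$.*

*Proof.* The lower bounds are Theorems 1 and 2.

For the upper bound at $\Lambda=1$, put $\varepsilon=Q^{-1/\kappa}\log^{C'}T$. If $\varepsilon>1$, an agent that never queries has regret at most $\varepsilon T$. Otherwise run Algorithm 1 with $\delta=\varepsilon/\Gamma$, which is at least $T^{-2}$ for large $T$. By Theorems 3 and 4, the regret is at most $2\varepsilon T$. The number of queries is at most $\varepsilon^{-\kappa}$ times a power of $\log T$ that does not depend on $C'$. This is at most $Q$ when $C'$ is large enough.

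If $\Lambda<1$, then $\|s^m_t-s^m_u\|\le2\Lambda^{t-1}$ for $u\ge t$. Hence $\mathcal N_T(\Gamma T^{-2})=O(\log T)$, and Theorem 3 with $\delta=T^{-2}$ gives the claim. ∎

## 7 Conclusion

Under deterministic dynamics, the stability of the mentor separates polylogarithmic supervision from linear supervision. At the boundary, we have determined the trade-off between regret and queries up to logarithmic factors.

Several limitations remain. Those factors are large, and Algorithm 1 maintains up to $(T+1)^d$ experts. The upper bound uses exact observations and the Euclidean norm. Also, in the construction for Theorem 2, the effect of a wrong action is discontinuous in the state, as local generalization permits. We do not know the optimal rate at $\Lambda=1$ if every action must have Lipschitz dynamics. Theorem 1 shows that this extra requirement does not move the threshold.

## Appendix A. First Part Proofs

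### A.1 Proof Notation

Each construction chooses disjoint regions $B_1,\dots,B_M\subseteq\mathcal S$. Let $\pi_0\equiv0$, and let $\pi_i$ be the indicator of $B_i$. The class $\{\pi_0,\dots,\pi_M\}$ has Littlestone dimension 1, since a label of 1 identifies the policy.

Instance $i$ has mentor $\pi_i$. All instances in a construction share $F$, $r$, and $s_1$. The *loss* of an action sequence is the mentor's total reward minus the total reward of that sequence. In every construction, all losses are nonnegative.

### A.2 Proof

**Lemma 6.** *Suppose that:*

*(i) In instance 0, every action sequence with a 1 in its first $T/2$ steps has loss at least $R$.*

*(ii) For each $i\ge1$ there is $t_i\le T/2$ such that, in instance $i$, every sequence beginning with $t_i$ zeros has loss at least $R$ and has $s_t=s_t^m$ for $t\le t_i$.*

*Then an algorithm with at most $M/4$ expected queries in instance 0 has regret at least $R/4$ in some instance.*

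*Proof.* Run the algorithm on instance 0. Let $E$ be the event that it plays only zeros in the first $T/2$ steps. If $\Pr[E]\le1/2$, then (i) gives regret at least $R/2$.

Suppose $\Pr[E]>1/2$. The regions are disjoint, so some $B_i$ is queried with probability at most $1/4$. With probability at least $1/4$, the event $E$ holds and $B_i$ is not queried. On this event, the run on instance $i$ with the same random seed sees the same states and answers until it has chosen $a_{t_i}$. It therefore begins with $t_i$ zeros, and (ii) applies. ∎

**Proof of Theorem 1.** Define
$$e_i(s,a)=\min\{1,\ L\operatorname{dist}(s,\pi_i^{-1}(a))\},$$
where the distance to the empty set is infinite. This function is $L$-Lipschitz in $s$ and vanishes when $a=\pi_i(s)$. It also satisfies $e_i(s,\pi_i(s'))\le L\|s-s'\|$. These properties give local generalization and the claimed Lipschitz bounds in both constructions.

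*(a)* Write $u$ for the first coordinate of $s$, and let $\theta=\min\{1,L\}/4$. Put $g(u)=\theta u$ for $u\le0$ and $g(u)=\Lambda u$ for $u>0$. Define
$$f_i(s,a)=\big(\min\{1,g(u)+e_i(s,a)\},0,\dots,0\big),\qquad r(s,a)=1-\max\{u,0\}.$$
Start at $(-\theta,0,\dots,0)$. The closed loop is $\Lambda$-Lipschitz. At time $t$ the mentor has $u=-\theta^t$ and earns 1.

Let $B_i=\{s:|u+\theta^i|<\theta^i/2\}$ for $1\le i\le M=\lfloor\alpha T\rfloor$. These regions are disjoint. Choose $\alpha\in(0,1/2]$ small enough that $\Lambda^{\lfloor T/4\rfloor}\theta^{M+1}\ge1$ for large $T$.

In instance $i$, playing zeros follows the mentor until time $t_i=i$. The next state has $u\ge-\theta^{i+1}+2\theta^{i+1}=\theta^{i+1}$. From then on, every action multiplies $u$ by at least $\Lambda$ until it reaches 1, where it stays. The loss is at least $T/4$. In instance 0, playing 1 makes $u\ge3/4$ permanently. Lemma 6 applies with $R=T/4$.

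*(b)* Write $(u,v)$ for the first two coordinates, and let $[\cdot]$ denote clipping to $[0,1/2]$. Start at the origin and define
$$f_i(s,a)=\big([u+\tfrac1{2T}],\ [\Lambda v+e_i(s,a)],\ 0,\dots,0\big),\qquad r(s,a)=1-[v].$$
The closed loop is $\Lambda$-Lipschitz, and the mentor keeps $v=0$. For $i\le M=\lfloor T/2\rfloor$, let $B_i$ be the open ball of radius $1/(4T)$ about $s_i^m$, and let $t_i=i$.

Either error in Lemma 6 makes $v\ge\min\{1/2,L/(4T)\}$. Whatever the agent does next, $v=1/2$ after $\lfloor T/4\rfloor$ further steps and remains so. Lemma 6 applies with $R=T/8$. ∎

**Proof of Theorem 2.** Let $b=\lceil(4Q)^{1/\kappa}\rceil$, so that $b\ge2$ and $4Q\le b^\kappa\le T/8$.

For $n\ge2$, identify the first $2k$ coordinates with $\mathbb C^k$. Let $U$ rotate the $j$th complex coordinate by $2\pi/b^j$ and fix any remaining coordinate. Start at $k^{-1/2}(1,\dots,1)\in\mathbb C^k$. For $n=1$, let $U=1$ and $s_1=1$. In both cases set
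$$F=(1-1/T)U,\qquad r(s,a)=\|s\|.$$

*Separated states.* Put $H=\lfloor T/(2b)\rfloor$, so that $H\ge T/(4b)\ge2b^k$. Consider the $b^\kappa$ times $1+hH+p$ with $0\le h<b$ and $0\le p<b^k$. All are at most $T/2$. In this range the mentor's norm is at least $1/2$ and falls by at least $1/(2T)$ per step.

Two times with different $h$ are at least $H/2$ apart, so their states differ in norm by at least $1/(16b)$.

Two times with the same $h$ differ by some $0<p<b^k$. Let $j$ be least such that $b^j\nmid p$. The arguments of their $j$th coordinates differ by a nonzero multiple of $2\pi/b$ modulo $2\pi$. Their states are therefore at distance at least $2/(b\sqrt k)$.

Thus all $b^\kappa$ states are $4\gamma$-separated, where $\gamma=1/(64b\sqrt n)$.

*The instances.* Let $B_i$ be the part of $\mathcal S$ at distance less than $2\gamma$ from the $i$th of these states. Its *core* is the part at distance at most $\gamma$. Put $\lambda=\min\{1,L\}\gamma$.

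In instance 0, let $f(s,0)=F(s)$ and $f(s,1)=0$. In instance $i\ge1$, let $f(s,0)=(1-\lambda)F(s)$ on the core of $B_i$, and let $f(s,a)=F(s)$ in all other cases.

Local generalization is immediate in instance 0, whose mentor never plays 1. In instance $i$, the displacement $\|F(s)-f(s,\pi_i(s'))\|$ is nonzero only if $s$ is in the core and $s'\notin B_i$. It is then at most $\lambda\le L\|s-s'\|$.

No action leads to a larger norm than the mentor's action, and the mentor's norm is at least $1/e$ through time $T$. Let $t_i\le T/2$ be the mentor's first visit to the core of $B_i$. Either error in Lemma 6 costs at least $\lambda/e$ on every later step. The lemma applies with $M=b^\kappa$ and $R=\lambda T/6$. Since $b\le2(4Q)^{1/\kappa}$, the result follows. ∎

## Appendix B. Second Part Proofs

### B.1 Proof Notation

Fix an $(L,1)$-admissible instance. The algorithm is deterministic, so this fixes its run. Let $N$ be the number of cells containing $s_1,\dots,s_T$, and let $S_t=\sum_{t'<t}\nu_{t'}$.

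A *mistake* is a time with $a_t\ne\pi^m(s_t)$. Every action played has been demonstrated in the current cell, so local generalization gives
$$\|s_{t+1}-F(s_t)\|\le L\delta,\qquad |r^m(s_t)-r(s_t,a_t)|\le L\delta.\tag{2}$$

### B.2 Proof

Lemma 7 bounds the total novelty. Lemma 8 bounds the novelty of mistakes and the number of queries. Lemma 9 is the tracking argument.

**Lemma 7.** $S_{T+1}\le1000JN(2n+2)\log_2(1+2T^6)$.

*Proof.* Let $Z_t$ be the Minkowski sum of the ball of radius $T^{-5}$ and the segments $[-X_{t'},X_{t'}]$ for $t'\prec t$. The denominator in (1) is the support function of $Z_t$. Hence $X_t/w_t$ lies on the boundary of $Z_t$.

Since $Z_t$ is convex and symmetric, each chord parallel to $X_t$ has length at most $2\|X_t\|/w_t$. Adding $[-X_t,X_t]$ lengthens each such chord by $2\|X_t\|$. It therefore multiplies the volume by at least $1+w_t$.

We have $\|X_t\|\le2$, so the product of $1+w_t$ over one cell is at most $(1+2T^6)^{2n+2}$. Finally, $\nu_t\le1000J\min\{1,w_t\}\le1000J\log_2(1+w_t)$. ∎

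**Lemma 8.** *The sum of $\nu_t$ over mistakes is at most $J$. The number of queries is at most $2N+J(2+S_{T+1})$.*

*Proof.* Let $W_t$ be the total weight at the start of step $t$, and let $\Phi_t=W_t/(2+S_t)$. On a step without a query, the inequality $2^{\nu_t}\le1+\nu_t$ gives
$$W_{t+1}\le W_t\Big(1+\frac{\nu_t}{2+S_t}\Big),$$
so $\Phi_{t+1}\le\Phi_t$. Queries cannot increase $\Phi$ either.

Some expert is correct throughout the run. Its final weight is $2^\sigma$, where $\sigma$ is the total novelty of the mistakes. Therefore
$$1\le2^\sigma\le W_{T+1}\le\Phi_1(2+T)\le(T+1)^{d+1}=2^J.$$
This proves the first claim and shows that $\Phi_1/\Phi_{T+1}\le2^J$.

If a query is triggered by dissent, or reveals that $\tilde a_t$ is wrong, it removes at least a $1/(2+S_{T+1})$ fraction of the weight. There are at most $J(2+S_{T+1})$ such queries. Every other query demonstrates a new pair of a cell and an action. ∎

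**Lemma 9.** *For all $t\le T$, we have $\|s_t-s_t^m\|=O\big((1+L)J\delta\log^2(2T)\big)$.*

*Proof.* Call a mistake *heavy* if $\nu_t=1$ and *light* otherwise. By Lemma 8, there are at most $J$ heavy mistakes, and
$$\sum_{t\text{ light}}w_t\le1/1000.\tag{3}$$
Let $H_t$ count the heavy mistakes before time $t$, and put $\Delta=2(1+L)J\delta$. For $u\ge t$ and $p\ge0$, define
$$\alpha_{u,t}=\sqrt{1+\|s_u^m-s_t\|^2/\Delta^2},\qquad v_p(t)=\exp\Big(-\frac pT+\frac{H_t}J-\alpha_{t+p,t}\Big).$$
Let $\Theta_t=\sum_{p\ge0}v_p(t)$. Since $\sum_pe^{-p/T}\le T+1$, we have $\Theta_t\le T+1$. Also $\Theta_1\ge v_0(1)=1/e$.

**Step 1: only light mistakes can decrease $v_p$.** Fix $u\ge t$. Write $p=u-t$, $\alpha=\alpha_{u,t}$, $\beta=\alpha_{u+1,t+1}$, and $c=e^{-p/T+H_t/J}$. Define
$$I_{u,t}=v_p(t+1)-v_p(t),\qquad R_{u,t}=c(e^{-\beta}-e^{-\alpha}).$$
Unless $t$ is heavy, $I_{u,t}=R_{u,t}$. If $t$ is not a mistake, nonexpansiveness gives $\beta\le\alpha$, so $I_{u,t}\ge0$.

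If $t$ is heavy, we claim that $I_{u,t}\ge|R_{u,t}|$. This is clear when $\beta\le\alpha$. Otherwise (2) gives $0<\beta-\alpha\le L\delta/\Delta\le1/(2J)$, and so
$$I_{u,t}=ce^{-\alpha}\big(e^{1/J-(\beta-\alpha)}-1\big)\ge\frac{ce^{-\alpha}}{2J}\ge|R_{u,t}|.$$
Thus $|R_{u,t}|\le|I_{u,t}|$ always, and $I_{u,t}\ge0$ unless $t$ is light.

**Step 2: comparison within a cell.** Let
$$\theta_u=\big(\|s_u^m\|^2-\|s_{u+1}^m\|^2,\ -2s_u^m,\ 2s^m_{u+1},\ 1\big).$$
Then $\|\theta_u\|\le4$ and $\langle\theta_u,X_t\rangle=\Delta^2(\alpha^2-\beta^2)$. Consequently $R_{u,t}=g_{u,t}\langle\theta_u,X_t\rangle$, where
$$g_{u,t}=\frac{c}{\Delta^2(\alpha+\beta)}\int_0^1e^{-(1-\xi)\alpha-\xi\beta}\,d\xi\ \le\ \frac{e^{-p/T}}{2\Delta^2}.$$

Suppose $t'\prec t$. Then $\|s_t-s_{t'}\|\le\delta$, and (2) gives $\|s_{t+1}-s_{t'+1}\|\le(1+2L)\delta\le\Delta$. With $u$ fixed, replacing $t$ by $t'$ therefore changes each of $\alpha$ and $\beta$ by at most 1. It changes $c$, the integral, and $\alpha+\beta$ by factors of at most $e^2$, $e$, and 2, respectively. Hence $g_{u,t}\le41g_{u,t'}$.

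Applying (1) to $\theta_u$ now gives
$$|R_{u,t}|\le w_t\Big(4T^{-5}g_{u,t}+41\sum_{t'\prec t}|I_{u,t'}|\Big).\tag{4}$$

**Step 3: the total decrease is small.** Define the total variation and total decrease before time $t$ by
$$A_t=\sum_{t'<t}\sum_{u\ge t'}|I_{u,t'}|,\qquad A_t^-=\sum_{t'<t}\sum_{u\ge t'}\max\{0,-I_{u,t'}\}.$$
Both are finite. Since $\Delta\ge2T^{-2}$, we have $\sum_{u\ge t}4T^{-5}g_{u,t}\le1$. Summing (4) over $u$ and over light mistakes, and using (3), we obtain $A_t^-\le(41A_t+1)/1000$.

Telescoping gives $A_t=\Theta_t-\Theta_1+2A_t^-$. It follows that $918A_t^-\le41\Theta_t+1$. Together with $\Theta_t\ge1/e-A_t^-$, this yields
$$\Theta_t\ge1/3,\qquad A_t^-\le\Theta_t/20.\tag{5}$$

**Step 4: a common shift.** Suppose $t_0\le t_1$ and $\Theta_{t_1}\le10\Theta_{t_0}$. By (5),
$$\sum_p\min\{v_p(t_0),v_p(t_1)\}\ge\Theta_{t_0}-A^-_{t_1}\ge1/6.$$
So for some $p$, both $v_p(t_0)$ and $v_p(t_1)$ are at least $e^{-p/T}/(6(T+1))$. At both times, therefore,
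$$\|s_t-s^m_{t+p}\|\le\rho:=\Delta\log(6e(T+1)).$$
Nonexpansiveness now gives
$$\|s_{t_1}-s^m_{t_1}\|\le\rho+\|s^m_{t_1+p}-s^m_{t_1}\|\le\rho+\|s^m_{t_0+p}-s^m_{t_0}\|\le2\rho+\|s_{t_0}-s^m_{t_0}\|.$$

Start a new epoch whenever $\Theta_t$ exceeds ten times its value at the start of the current epoch. Since $1/3\le\Theta_t\le T+1$, there are $O(\log(2T))$ epochs. The tracking error grows by at most $2\rho$ within an epoch. By (2), it grows by at most $L\delta$ on the step into the next epoch. It is zero at time 1, so the lemma follows. ∎

**Proof of Theorem 3.** Lemma 9 gives the tracking bound. By (2) and the Lipschitz condition on $r^m$, each step contributes at most $\varepsilon+L\delta\le2\varepsilon$ to the regret.

The agent's states lie in $\mathcal N_T(\varepsilon)$ balls of radius $2\Gamma\delta$, so $N=O_n(\Gamma^n\mathcal N_T(\varepsilon))$. By Lemmas 7 and 8, the number of queries is $O_n(NJ^2\log(2T))=O_n(N\Gamma^2)$. ∎

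## Appendix C. Third Part Proofs

### C.1 Proof Notation

The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on $n$. We work with cyclic sequences $x:\mathbb Z/N\mathbb Z\to\mathbb R^n$, and $\mathbb E$ averages uniformly and independently over the time indices $s,t$. The *defect* of $x$ is $\mathbb E|B(s,t)|$, where
$$B(s,t)=\langle x_s,x_t\rangle-\langle x_{s+1},x_{t+1}\rangle.$$
Its *thickness* in direction $v$ is $h(v)=\mathbb E|\langle v,x_t\rangle|$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

### C.2 Proof

Lemma 10 approximates the shift by an orthogonal map, with an error determined by the thinnest direction. Lemma 11 separates directions of different thicknesses. Lemma 12 then finds many lags after which the orbit nearly returns to its position.

**Lemma 10.** *Suppose $x$ has defect at most $\lambda$, and $h(v)\ge\tau>0$ for all unit $v$. Then some orthogonal $U$ satisfies $\mathbb E\|x_{t+1}-Ux_t\|\le5n\lambda/\tau$.*

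*Proof.* Consider the space of functions of $t$ spanned by 1 and the coordinates of $x_t$ and $x_{t+1}$. It has dimension $D\le2n+1$. Let $\omega_t\ge1$ be the maximum of $|g(t)|$ over functions in this space with $\mathbb E|g|\le1$.

By Auerbach's lemma, the space has a basis $g_1,\dots,g_D$ with $\mathbb E|g_i|=1$ in which the coefficients of any $g$ have magnitude at most $\mathbb E|g|$. Hence $\omega\le\sum_i|g_i|$ and $\mathbb E\omega_t\le D$. The kernel $B$ belongs to this space in each variable, so $|B(s,t)|\le\lambda\omega_s\omega_t$.

Let $X$ and $Y$ be the matrices with rows $x_t^\top/\sqrt{N\omega_t}$ and $x_{t+1}^\top/\sqrt{N\omega_t}$. Then
$$\|XX^\top-YY^\top\|_F^2=\mathbb E\frac{B(s,t)^2}{\omega_s\omega_t}\le\lambda^2.$$
By Cauchy–Schwarz, $X^\top X\succeq(\tau^2/D)I$.

Choose an orthogonal $U$ such that $X^\top YU$ is symmetric and positive semidefinite. Put $G=X+YU$ and $H=X-YU$. Then $G^\top H$ is symmetric and $G^\top G\succeq X^\top X$. Since $XX^\top-YY^\top=(GH^\top+HG^\top)/2$,
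$$\lambda^2\ge\tfrac12\|GH^\top\|_F^2+\tfrac12\operatorname{tr}\big((G^\top H)^2\big)\ge\frac{\tau^2}{2D}\|H\|_F^2.$$
Another use of Cauchy–Schwarz gives $\mathbb E\|x_{t+1}-Ux_t\|\le\sqrt D\|H\|_F\le\sqrt2D\lambda/\tau$. ∎

**Lemma 11.** *Suppose $x$ has defect at most $\lambda$, where $\lambda>0$. Then $\mathbb R^n$ is an orthogonal sum of planes and lines with the following property. On each summand there is a map $O$, which is a rotation on a plane or $\pm1$ on a line, such that the component $z$ of $x$ satisfies*
$$\mathbb E\|z_t\|\cdot\mathbb E\|z_{t+1}-Oz_t\|\lesssim\lambda.\tag{6}$$

*Proof.* It suffices to find one nonzero subspace $V$ and an orthogonal map $O$ on it satisfying (6). Indeed, the defect of $z$ is at most twice the left side of (6). Inner products add over orthogonal components, so the component in $V^\perp$ has defect $\lesssim\lambda$, and we can apply induction to it. Splitting $O$ into invariant planes and lines preserves (6).

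Let $v_0$ be a unit vector of least thickness, and put $\tau=h(v_0)$. If $\tau^2\le5n\lambda$, take $V=\mathbb Rv_0$ and $O=1$. The left side of (6) is then at most $2\tau^2$.

Otherwise, let $U$ come from Lemma 10. Put $\eta=5n\lambda/\tau$ and $q=\lfloor\tau/\eta\rfloor\ge1$, so that $\tau/q\le2\eta$. For any unit $v$,
$$h(Uv)=\mathbb E|\langle Uv,x_{t+1}\rangle|\le h(v)+\eta.$$
Thus $v_j=U^jv_0$ has thickness at most $2\tau$ for $0\le j\le q$. Define $M=q^{-1}\sum_{j=1}^qv_jv_j^\top$. Its commutator with $U$ telescopes:
$$MU-UM=q^{-1}(v_1v_0^\top-v_{q+1}v_q^\top).$$
Therefore
$$\mathbb E\|Mx_t\|\le2\tau,\qquad\mathbb E\|(MU-UM)x_t\|\le4\tau/q,\qquad\|MU-UM\|_F\le2/q.\tag{7}$$

Let $\mu_1\ge\dots\ge\mu_n\ge0$ be the eigenvalues of $M$, and set $\mu_{n+1}=0$. They sum to 1, so $\mu_j-\mu_{j+1}\ge n^{-2}$ for some $j$. Let $V$ be the span of the first $j$ eigenvectors, and let $P$ be the orthogonal projection onto $V$.

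Write $P=KM$, where $K$ has eigenvalues $1/\mu_i$ for $i\le j$ and zero otherwise, in the same eigenbasis. Then $\|K\|\le n^2$. Differences of eigenvalues of $K$ are at most $n^4$ times the corresponding differences for $M$, in absolute value. Comparing entries in the eigenbasis gives $\|KU-UK\|_F\le2n^4/q$. Now use (7) and the identity
$$PU-UP=K(MU-UM)+(KU-UK)M.$$
For $z_t=Px_t$, they give
$$\mathbb E\|z_t\|\lesssim\tau,\qquad\mathbb E\|(PU-UP)x_t\|\lesssim\eta,\qquad\|PU-UP\|\lesssim1/q.$$

Since $z_{t+1}-Uz_t=P(x_{t+1}-Ux_t)+(PU-UP)x_t$, we get $\mathbb E\|z_{t+1}-Uz_t\|\lesssim\eta$.

Finally, $\|Uv-PUv\|\lesssim1/q$ for unit $v\in V$. So the singular values of $PU:V\to V$ differ from 1 by $\lesssim1/q$. An orthogonal polar factor $O$ of this map therefore satisfies $\|Uv-Ov\|\lesssim1/q$. Hence $\mathbb E\|z_{t+1}-Oz_t\|\lesssim\eta$, and (6) follows because $\tau\eta=5n\lambda$. ∎

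**Lemma 12.** *Let $y$ be as in Theorem 4, let $N\ge1$, and let $0<\delta\le1/8$. There is a set $\mathcal P$ of integers in $[0,N/2]$ with $|\mathcal P|\gtrsim\delta^\kappa N$ such that*
$$\|y_{t+p}-y_t\|\lesssim\delta\log(1/\delta)\qquad\text{for all }p\in\mathcal P\text{ and }t\ge N.$$

*Proof.* **Step 1: closing the orbit.** Subtract the mean from $y_0,\dots,y_{N-1}$, and regard the result as a cyclic sequence $x$. Then $\mathbb E\|x_t\|\le1$.

Put $\rho_t(p)=\|x_{t+p}-x_t\|\le2$. For fixed $p$, the increments of $\rho_t(p)$ in $t$ sum to zero. At most two are positive, namely those where an index wraps around. Hence
$$\mathbb E|\rho_{t+1}(p)-\rho_t(p)|\le8/N.\tag{8}$$
The squared distances $D_{st}=\|x_s-x_t\|^2$ thus change by at most $32/N$ on average under a shift. Since $x$ is centered,
$$2\langle x_s,x_t\rangle=\mathbb E_{s'}D_{s't}+\mathbb E_{t'}D_{st'}-D_{st}-\mathbb E_{s',t'}D_{s't'}.$$
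So $x$ has defect at most $64/N$.

Apply Lemma 11. Define the *size* of a component $z$ to be $\tau=\mathbb E\|z_t\|\le1$, and call the component *large* if $\tau>\delta$. A component that is not large satisfies $\mathbb E\|z_{t+p}-z_t\|\le2\delta$ for every $p$. For a large component, telescoping (6) gives
$$\mathbb E\|z_{t+p}-z_t\|\lesssim\tau\|O^p-I\|+\frac p{N\tau}.\tag{9}$$

**Step 2: choosing lags.** Let $\tau_1,\dots,\tau_j$ be the sizes of the large planar components, and let $O_1,\dots,O_j$ be their rotations. If $j<k$, set $\tau_*=\delta$. If $j=k$, set $\tau_*=\min\{1,\tau_1,\dots,\tau_k\}$.

For each $i\le j$, divide the circle into at most $8\tau_i/\delta$ arcs of length at most $\delta/\tau_i$. Classify the integers $0\le p\le\delta\tau_*N$ by the arcs containing the angles of $O_1^p,\dots,O_j^p$. Take a largest class and subtract its least element. This gives a set $\mathcal P_0\subseteq[0,\delta\tau_*N]$ on which $\|O_i^p-I\|\le\delta/\tau_i$ for all $i$, with
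$$|\mathcal P_0|\ge\delta\tau_*N\prod_{i=1}^j\frac\delta{8\tau_i}\gtrsim\delta^{k+1}N.$$
When $j<k$, the last inequality holds because $j+2\le k+1$. When $j=k$, it holds because $\tau_*\ge\prod_i\tau_i$.

Fix $p\in\mathcal P_0$. By (9), every planar component moves by $\lesssim\delta$ on average at lag $2p$. If $j<k$, so does every line component, since $O^{2p}=1$ and $p\le\delta^2N$. If $j=k$, there is at most one line component. In either case we can write $x_t=(u_t,\ell_t)$, where $\ell_t$ is a scalar or is absent, and
$$\mathbb E\|u_{t+2p}-u_t\|\lesssim\delta.\tag{10}$$

**Step 3: the remaining line.** We use the following inequality for real numbers:
$$|a-c|\le2\big||a|-|b|\big|+2\big||b|-|c|\big|+\big||a+b|-|b+c|\big|.\tag{11}$$
It is immediate if $ac\ge0$. Otherwise, by symmetry, assume $ab\ge0$. Then $|a+b|=|a|+|b|$ and $|b+c|=\big||b|-|c|\big|$. Thus $|a-c|\le|a+b|+|b+c|$, which gives (11).

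Let $q=2^{i+1}p$ with $i\ge0$, and let $q'\in\{q,2q\}$. By (10) and the triangle inequality, $|\ell_{t+q'}-\ell_t|$ differs from $\rho_t(q')$ by $\lesssim2^i\delta$ on average. By (8), shifting $t$ by $q$ changes $\rho_t(q')$ by at most $8q/N\lesssim2^i\delta$ on average.

Write $b_t=\ell_{t+q}-\ell_t$, and apply (11) to $b_t,b_{t+q},b_{t+2q}$. The preceding paragraph bounds the average of each term on the right. Hence $\mathbb E|b_{t+2q}-b_t|\lesssim2^i\delta$. Moreover,
$$\ell_{t+4q}-\ell_t=2(\ell_{t+2q}-\ell_t)+(b_{t+2q}-b_t)+(b_{t+3q}-b_{t+q}).$$
So $\varphi_i=2^{-i}\,\mathbb E|\ell_{t+2^{i+2}p}-\ell_t|$ satisfies $\varphi_i-\varphi_{i+1}\lesssim\delta$. We also have $\varphi_i\le2^{1-i}$. Summing over $i<\lceil\log_2(1/\delta)\rceil$ gives $\varphi_0\lesssim\delta\log(1/\delta)$. Together with (10),
$$\mathbb E\rho_t(4p)\lesssim\delta\log(1/\delta).$$

**Step 4: returning to the orbit.** Since $4p\le N/2$, at least half of the indices satisfy $t+4p<N$. At these indices, $\rho_t(4p)=\|y_{t+4p}-y_t\|$. The latter distance is nonincreasing in $t$, so it is at most $2\,\mathbb E\rho_t(4p)$ at all times from $N$ onward. Take $\mathcal P=\{4p:p\in\mathcal P_0\}$. ∎

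**Proof of Theorem 4.** Take $\delta=c_n\varepsilon/\log(2/\varepsilon)$, with $c_n$ small enough that $\delta\le1/8$ and the distance bound in Lemma 12 is at most $\varepsilon/2$.

Fix $N$, and choose a maximal set of times in $[N,2N)$ whose points are pairwise more than $\varepsilon$ apart. For these times $t$, the sets $t+\mathcal P$ are disjoint, since a shared index would put two of the points within $\varepsilon$. All these sets lie in $[N,3N)$, so there are at most $2N/|\mathcal P|\lesssim\delta^{-\kappa}$ of them.

By maximality, the $\varepsilon$-balls about the chosen points cover $y_N,\dots,y_{2N-1}$. Sum over powers of two $N\le T$, and add one ball for $y_0$. ∎

## References

N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *SIAM Journal on Computing*, 2009.

K. Asadi, D. Misra, and M. Littman. Lipschitz continuity in model-based reinforcement learning. *ICML*, 2018.

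S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

V. Braverman, P. Drineas, C. Musco, C. Musco, J. Upadhyay, D. Woodruff, and S. Zhou. Near optimal linear algebra in the online and sliding window models. *FOCS*, 2020.

M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. *APPROX*, 2016.

C. Dafermos and M. Slemrod. Asymptotic behavior of nonlinear contraction semigroups. *Journal of Functional Analysis*, 1973.

A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. *Journal of Geometric Analysis*, 2015.

A. Ebtekar and M. K. Cohen. Golden Handcuffs make safer AI agents. arXiv:2604.13609, 2026.

M. Edelstein. On non-expansive mappings of Banach spaces. *Proceedings of the Cambridge Philosophical Society*, 1964.

S. Goel, J. Pei, and J. Wang. Learning when to stop: Selective imitation learning under arbitrary dynamics shift. arXiv:2605.09183, 2026.

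V. Kosoy. Delegative reinforcement learning: Learning to avoid traps with a little help. arXiv:1907.08461, 2019.

O.-A. Maillard, T. Mann, R. Ortner, and S. Mannor. Active roll-outs in MDPs with irreversible dynamics. HAL preprint, 2019.

P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geometriae Dedicata*, 1991.

D. Maran, A. M. Metelli, and M. Restelli. Tight performance guarantees of imitator policies with continuous actions. *AAAI*, 2023.

D. Pfrommer, T. Zhang, S. Tu, and N. Matni. TaSIL: Taylor series imitation learning. *NeurIPS*, 2022.

B. Plaut, H. Zhu, and S. Russell. Avoiding catastrophe in online learning by asking for help. *ICML*, 2025.

B. Plaut, J. Liévano-Karim, H. Zhu, and S. Russell. Safe learning under irreversible dynamics via asking for help. *Journal of Machine Learning Research*, 27, 2026. arXiv:2502.14043.

W. Réveillard, V. Saketos, A. Proutiere, and R. Combes. Minimizing human intervention in online classification. *AISTATS*, 2026.

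A. Sayedi, M. Zadimoghaddam, and A. Blum. Trading off mistakes and don't-know predictions. *NeurIPS*, 2010.

M. Simchowitz, D. Pfrommer, and A. Jadbabaie. The pitfalls of imitation learning when actions are continuous. *COLT*, 2025.

S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, and B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*, 2016.
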